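# Fully Data-Driven Sparse Variable Sharpening: Asymptotic Optimality in Fixed and Growing Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sparse variable-sharpening (SVS) estimator of Nishida (2026) multiplies a joint kernel density estimate on a few coordinates by univariate estimates on the others. Its existing error bounds require a fixed dimension and non-random tuning. This study lets the active set, the sharpening parameters and the bandwidths all be chosen from the sample. In fixed dimension, least squares cross-validation attains the smallest integrated squared error in the family up to a factor $1+o_p(1)$, without any smoothness or factorization assumption. When a smooth dependent block is accompanied by many independent coordinates, the best SVS estimator is consistent in relative error exactly when $d=o(N^{2/3})$. We construct a selection rule that matches it, again with constant one, throughout this range. The original cross-validation criterion does not: it loses optimality, and later consistency, at explicit multiples of $\log N$.

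## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_N$ be independent observations from a density $f$ on $\mathbb R^d$. For $B\subseteq\{1,\dots,d\}$, write $f_B$ for the marginal density of the coordinates in $B$. A full-dimensional kernel density estimator (KDE) has squared error of order $N^{-4/(d+4)}$ for a twice differentiable density. Products of low-dimensional KDEs can do much better, provided that their factors and bandwidths are well chosen.

Several selection rules are available. For a single KDE, Hall (1983) and Stone (1984) proved that least squares cross-validation (LSCV) is asymptotically as good as the best bandwidth. Their estimator is linear in the empirical distribution, whereas a product of KDEs is not. For products, the closest results are those of Lepski (2013) and Rebelles (2015), who select a partition and bandwidths and prove oracle inequalities in the supremum and $L^p$ norms. These concern fixed $d$ and hold up to multiplicative constants. Samarov and Tsybakov (2007) select among arbitrary estimators by splitting the sample. Pujol (2022) selects a partition by held-out likelihood and bounds the Kullback–Leibler loss.

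Nishida (2026) approximates $f$ by $q_S=f_S\prod_{j\notin S}f_j$ for an active index set $S$. Fix an integer $b\ge1$ and a univariate kernel $K$. Put $k_0=K$ and $k_m=K^m/\int K^m$ for $m\geq1$. A candidate is a pair $\theta=(\boldsymbol\tau,\mathbf h)$, where $\boldsymbol\tau\in\mathbb Z_{\ge0}^d$, $\sum_j\tau_j=b$, and $S=\{j:\tau_j>0\}$. Its *blocks* are $S$ and the singletons outside $S$. The SVS estimator is

$$
\widehat q_\theta=\prod_B\widehat f_B,\qquad 
\widehat f_B(\mathbf x_B)=\frac1N\sum_{i=1}^NK_B(\mathbf x_B-\mathbf X_{i,B}),\qquad 
K_B(\mathbf x_B)=\prod_{j\in B}\frac1{h_j}k_{\tau_j}\Big(\frac{x_j}{h_j}\Big).
$$

The original estimator has a common bandwidth on $S$; we allow these bandwidths to differ. It is tuned by a genetic algorithm (GA) that minimizes

$$
\mathrm{CV}(\theta)=\|\widehat q_\theta\|^2-\frac2N\sum_{i=1}^N\widehat q_\theta^{\,-i}(\mathbf X_i),
$$

where $\|\cdot\|$ is the $L^2$ norm and the superscript $-i$ means that $\mathbf X_i$ is omitted.

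Theorem 3 of Nishida (2026) bounds an asymptotic proxy for the mean integrated squared error by

$$
(1+\varepsilon)\|q_S-f\|^2+O\big(N^{-4/(|S|+4)}+(d-|S|)N^{-4/5}\big),\tag{1}
$$

and gives a corresponding lower bound. There $d$, $S$ and $\boldsymbol\tau$ are fixed and the bandwidths are non-random. The behaviour of the selected estimator is left open.

In this study, we bound the actual error of the selected estimator, with leading constant one and no sample splitting, and we allow $d$ to grow. Theorem 1 extends Stone's conclusion to products of KDEs. Theorem 2 gives the exact order, in $N$ and $d$, of the best error in the SVS family. Theorem 3 locates the dimensions at which LSCV fails. Theorem 4 shows that a different rule attains the best error whenever that error tends to zero.

Section 2 states the results, and Section 3 describes the new rule. Section 4 evaluates the thresholds in an example, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

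## 2 Theoretical results

Because $\|f\|$ can vary exponentially with $d$, we use the relative error

$$
L(\theta)=\|\widehat q_\theta-f\|/\|f\|.
$$

Ratios of values of $L^2$ are ratios of integrated squared errors (ISE). Let $\Theta$ consist of all candidates with $\mathbf h\in(0,1]^d$ and $N\prod_{j\in B}h_j\ge1$ for every block. For a fixed $0<\alpha<1/5$, let $\Theta_\alpha\subset\Theta$ be the subset on which $N^{-1+\alpha}\le h_j\le N^{-\alpha}$ for $j\notin S$.

The dimension may depend on $N$, while $b$, $s$ and $M$ below are fixed. The letters $c,C$ denote positive constants that do not depend on $N$ or $d$, and "w.h.p." means with probability tending to one.

**A1.** $K$ is an even, continuously differentiable probability density with $K(0)>0$ and $K(t)+|tK'(t)|\le C(1+|t|)^{-4}$.

**A2.** For an unknown set $D$ of $s$ coordinates, $f=f_D\prod_{j\notin D}f_j$. The density $f_D$ does not depend on $N$, and it and its marginals are bounded. Each $f_j$, $j\notin D$, has variance at most $M$ and a weak second derivative with $\|f_j''\|\le M$.

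**A3.** $2\le s\le b$, the density $f_D$ has square-integrable weak second derivatives, and no coordinate in $D$ is independent of the vector of the remaining ones.

For fixed $d$ one may take $D=\{1,\dots,d\}$. Then A2 only requires $f$ and its marginals to be bounded. Define

$$
\delta_N=\min_{1\le p\le2}N^{1/p-1}\frac{(\int f^{1+p})^{1/p}}{\int f^2}.
$$

**Theorem 1.** *Assume A1–2 and one of the following:*

*(a) $D=\{1,\dots,d\}$ is fixed, and $\Theta^*=\Theta$;*

*(b) $d=O(\log N)$, and $\Theta^*=\Theta_\alpha$.*

*Then, w.h.p., every minimizer $\widehat\theta$ of $\mathrm{CV}$ over every subset $\mathcal A\subseteq\Theta^*$ satisfies*

$$
L(\widehat\theta)\le\inf_{\theta\in\mathcal A}L(\theta)+(\log N)^C\delta_N .
$$

*In case (a),*

$$
\frac{\|\widehat q_{\widehat\theta}-f\|^2}{\inf_{\theta\in\mathcal A}\|\widehat q_\theta-f\|^2}=1+O_p\big(N^{-1/10}(\log N)^C\big).
$$

**Remark 1.** The set $\mathcal A$ may depend on the data. For example, it can be the set of candidates visited by the GA. In case (a), the proof also applies when the blocks range over all partitions of $\{1,\dots,d\}$.

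**Remark 2.** In case (a), take $\mathcal A=\Theta$ and suppose that the marginals have square-integrable second derivatives. Compare $\widehat\theta$ with the candidates having bandwidths $N^{-1/(|B|+4)}$ on each block $B$. Theorem 1 and Lemmas 1–2 then bound the ISE of $\widehat q_{\widehat\theta}$ by (1), with $O_p$ in place of $O$, simultaneously for all $1\le|S|\le b$.

**Theorem 2.** *Assume A1–3 and put $\rho_N=N^{-2/(s+4)}+d^{3/5}N^{-2/5}$. Then, w.h.p.,*

$$
\inf_\Theta L\ge c\min(1,\rho_N).
$$

*If $d=o(N^{2/3})$, then also $\inf_\Theta L\le C\rho_N$ w.h.p.*

**Remark 3.** For growing $d$, the marginal factors therefore contribute $d^{6/5}N^{-4/5}$ to the squared relative error, which is more than the linear term in (1) suggests. Their biases all have a negative component along $f$, and these components add up. The best order is attained with marginal bandwidths $(dN)^{-1/5}$.

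To describe the limits of LSCV, suppose that $f_j=g$ for all $j\notin D$, with $g$ fixed. Put

$$
\psi(p)=\log\frac{\int g^{1+p}}{(\int g^2)^p},\qquad \kappa=\psi'(1),
$$

$$
\gamma(\lambda)=\max_{1\le p\le2}\frac{p-1-\lambda\psi(p)}p,\qquad
\lambda_s=\max_{1<p\le2}\frac{p(s+2)/(s+4)-1}{\psi(p)}.
$$

The function $\psi$ is strictly convex and $\psi(0)=\psi(1)=0$. It follows that $0<\lambda_s<1/\kappa$, that $\gamma(\lambda)-2/(s+4)$ has the sign of $\lambda_s-\lambda$, and that $\gamma(\lambda)>0$ exactly when $\lambda<1/\kappa$.

Fix a $\boldsymbol\tau$ with support $D$, and take marginal bandwidths in $[N^{-1/5}/\log N,\ N^{-1/5}\log N]$, possibly data-dependent. Let $\theta(t)$ be the resulting candidate with common bandwidth $t$ on $D$. Call $\mathcal A\subseteq\Theta_\alpha$ *rich* if it contains $\theta(t)$ for all $N^{-1/s}\le t\le1$. Both $\Theta_\alpha$ and the original search space, with precomputed marginal bandwidths in this range, are rich.

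**Theorem 3.** *Assume A1–3, $f_j=g$ for $j\notin D$, and $d/\log N\to\lambda\in[0,\infty)$. Let $\widehat\theta$ minimize $\mathrm{CV}$ over a rich set $\mathcal A$. Then $\inf_{\mathcal A}L$ has exact order $N^{-2/(s+4)}$ w.h.p., and the following hold.*

*(i) If $\lambda<\lambda_s$, then $L(\widehat\theta)/\inf_{\mathcal A}L\to1$ in probability, and the selected active set is $D$ w.h.p.*

*(ii) If $\lambda_s<\lambda\le1/\kappa$, there is $\pi_0>0$ such that, for every $\varepsilon>0$,*

$$
P\{L(\widehat\theta)\le N^{-\gamma(\lambda)+\varepsilon}\}\to1,\qquad 
\liminf_{N\to\infty}P\{L(\widehat\theta)\ge N^{-\gamma(\lambda)-\varepsilon}\}\ge\pi_0 .
$$

*(iii) If $\lambda>1/\kappa$, then $L(\widehat\theta)\ge c$ w.h.p.*

**Remark 4.** The second term of CV behaves like an importance sampling average with weights $f(\mathbf X_i)/\|f\|^2$. The value $1/\kappa$ corresponds to the Kullback–Leibler cutoff for such averages in Chatterjee and Diaconis (2018). Related critical points for sums of random exponentials appear in Ben Arous et al. (2005). Theorem 3 shows how these fluctuations affect the minimizer of CV, whose optimality is lost strictly before that cutoff.

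**Theorem 4.** *Assume A1–3 and $d=o(N^{2/3})$. The candidate $\widetilde\theta$ produced by the algorithm in Section 3 has active set $D$ w.h.p., and*

$$
\frac{\|\widehat q_{\widetilde\theta}-f\|^2}{\inf_{\theta\in\Theta}\|\widehat q_\theta-f\|^2}\to1\quad\text{in probability.}
$$

The infimum is over all active sets, sharpening parameters and bandwidths in $\Theta$. By Theorem 2, no choice from $\Theta$ is consistent outside the stated range of $d$.

## 3 Algorithm

The rule below averages within each block before multiplying, which avoids the large weights of Remark 4. Let $\widehat F_U$ denote the empirical distribution function of the coordinates in $U$.

**Step 1: Screening.** Let $\widehat D$ be the set of indices $j$ for which

$$
\max_{U\not\ni j,\ 1\le|U|\le b-1}\ \sup_{\mathbf x}\big|\widehat F_{U\cup\{j\}}(\mathbf x)-\widehat F_U(\mathbf x_U)\widehat F_j(x_j)\big|>N^{-1/4}.
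$$

The supremum is an independence statistic of the type studied by Blum et al. (1961).

**Step 2: Factorized cross-validation.** For $\theta\in\Theta$ with active set $\widehat D$, define

$$
\mathrm{FCV}(\theta)=\prod_B\|\widehat f_B\|^2-2\prod_B\Big\{\frac1N\sum_{i=1}^N\widehat f_B^{\,-i}(\mathbf X_{i,B})\Big\}.
$$

**Step 3: Output.** Let $\widetilde\theta$ minimize FCV over these candidates. If there are none, choose any element of $\Theta$.

## 4 An example

The Type J1 density of Nishida (2026) consists of a dependent bivariate normal mixture and $d-2$ independent normal coordinates. It satisfies A2–3 with $s=2$ whenever $b\ge2$. Whatever the variance of the normal coordinates,

$$
\psi(p)=\frac p2\log2-\frac12\log(1+p).
$$

For $\lambda\le(\frac12\log3-\frac13)^{-1}\approx4.63$, the maximum defining $\gamma$ is attained at $p=2$, so $\gamma(\lambda)=\frac12-\frac\lambda4\log\frac43$. Therefore

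$$
\lambda_2=\frac2{3\log(4/3)}\approx2.32,\qquad \frac1\kappa=\frac4{2\log2-1}\approx10.35 .
$$

Asymptotically, LSCV is optimal below $2.32\log N$ coordinates, is not optimal above that level, and is inconsistent above $10.35\log N$. The rule of Section 3 is optimal for all $d=o(N^{2/3})$.

## 5 Discussion

In fixed dimension, choosing the SVS structure by LSCV costs nothing to first order. In growing dimension, the criterion fails long before the estimator does, and screening followed by factorized cross-validation closes the gap.

The statements are in probability for a fixed $f_D$. Unlike the risk bounds of Lepski (2013) and Rebelles (2015), they are not uniform over a class of such densities. The lower bound in Theorem 2 concerns the SVS family rather than all estimators. We do not treat the boundary $\lambda=\lambda_s$, pointwise limit laws after selection, or whether the GA reaches a global minimizer.

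## Appendix

Inequalities are understood for large $N$. Let $P_N$ and $P$ denote the empirical and true distributions, and put $\eta=N^{-1/2}\log N$. For a block $B$, define

$$
\beta_B=K_B*f_B-f_B,\qquad e_B=\widehat f_B-K_B*f_B,\qquad v_B=\Big(N\prod_{j\in B}h_j\Big)^{-1},
$$

$$
r_B=\|\beta_B\|+v_B^{1/2},\qquad r^2=\sum_Br_B^2,\qquad \bar h_B=\max_{j\in B}h_j,
$$

$$
a_B=\frac{\langle\widehat f_B,f_B\rangle}{\|f_B\|^2},\qquad m_B=-\frac{\langle\beta_B,f_B\rangle}{\|f_B\|^2},\qquad w_B=\frac{(P_N-P)f_B}{\|f_B\|^2}.
$$

Let $\phi_B$ be the angle between $\widehat f_B$ and $f_B$. The superscript $\perp$ denotes the component orthogonal to $f_B$. Write $\partial_j=h_j\,\partial/\partial h_j$ and $\partial_A=\prod_{j\in A}\partial_j$.

### Proof of Theorem 1

We need four lemmas. The first two compare $L$ with the deterministic quantities $r_B$. The other two control the leave-one-out sums.

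**Lemma 1.** *Under A1–2, the following hold uniformly over blocks and candidates.*

*(i) $c\le\|f_B\|\le C$, $\langle K_B*f_B,f_B\rangle\ge c$, $m_B\ge c\bar h_B^2$, and $cN^{-2/(|B|+4)}\le r_B\le C$. If the second derivatives of $f_B$ are bounded in $L^2$, then $m_B\le C\|\beta_B\|\le C\bar h_B^2$.*

*(ii) $\|\partial_A\beta_B\|\le C\|\beta_B\|$ for $A\subseteq B$. Changing each bandwidth by a factor in $[1/e,e]$ changes $r_B$ by a bounded factor.*

*(iii) $\|\beta_B^\perp\|\ge c\|\beta_B\|$.*

*Proof.* By A2 and Fourier inversion, the $f_j$, $j\notin D$, are uniformly bounded and uniformly Lipschitz. By the variance bound, their characteristic functions have modulus at least $1/2$ on a common interval around zero. Thus every marginal of bounded dimension is bounded and has $L^2$ norm between $c$ and $C$. The autocorrelation of $f_B$ is nonnegative and is at least $c$ on a fixed neighbourhood of zero. Since $K(0)>0$ and $h_j\le1$, this gives $\langle K_B*f_B,f_B\rangle\ge c$.

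Let $\mu$ be the probability measure with density proportional to the squared modulus of the characteristic function of $f_B$. Its density is at least $c$ on a fixed neighbourhood of zero. Let $y$ be one minus the characteristic function of $K_B$. Each $k_m$ satisfies A1, so $y$ is real and

$$
y(\mathbf t)\asymp\min\Big(1,\sum_{j\in B}h_j^2t_j^2\Big).\tag{2}
$$

By Plancherel's identity,

$$
m_B=\int y\,d\mu,\qquad \sigma^2:=\frac{\|\beta_B\|^2}{\|f_B\|^2}=\int y^2d\mu,\qquad \frac{\|\beta_B^\perp\|^2}{\|f_B\|^2}=\operatorname{Var}_\mu(y).
$$

Hence $\sigma\ge m_B\ge c\bar h_B^2$, and $\sigma\le C\bar h_B^2$ in the smooth case. Together with $(N\bar h_B^{|B|})^{-1}\le v_B\le 1$, this proves (i).

The operator $\partial_j$ replaces a kernel $k$ by $-k-tk'$. This function is even, has integral zero and is bounded by $C(1+|t|)^{-4}$. Its Fourier transform at $u$ is therefore $O(\min(1,u^2))$. Thus $|\partial_Ay|\le Cy$, and (ii) follows from (2).

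If $m_B\le\sigma/2$, then $\operatorname{Var}_\mu(y)\ge3\sigma^2/4$. Otherwise, (2) and $\sigma\ge c\bar h_B^2$ give a fixed ball around zero on which $y\le\sigma/4$. This ball contributes at least $c\sigma^2$ to the variance, which proves (iii). □

**Lemma 2.** *Assume A1–2 and $d\le N$. W.h.p., for all $\theta\in\Theta$ and all its blocks,*

$$
\|\widehat f_B-f_B\|\le Cr_B,\qquad a_B\ge c,\qquad cr_B\le\sin\phi_B\le\tan\phi_B\le Cr_B,\tag{3}
$$

$$
|w_B|\le C\eta,\qquad a_B-1=-m_B+w_B+O(\eta r_B),\tag{4}
$$

$$
L(\theta)\ge c\ \text{ if }q_S\ne f,\qquad L(\theta)^2\ge1-e^{-cr^2}\ \text{ if }q_S=f.\tag{5}
$$

*In particular, $L(\theta)\ge c\max_Br_B\ge cN^{-2/5}$.*

*Proof.* Since $K_B$ is even, $\langle e_B,u\rangle=(P_N-P)(K_B*u)$. Apply Bernstein's inequality to $f_B$, $\beta_B$ and $K_B*\beta_B$. These functions are bounded, and the last two have variance at most $Cr_B^2$. For any prescribed $k$, outside an event of probability $O(N^{-k})$,

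$$
|w_B|\le C\eta,\qquad \big|\langle e_B,f_B\rangle-(P_N-P)f_B\big|+|\langle e_B,\beta_B\rangle|\le C\eta r_B.\tag{6}
$$

We next use Talagrand's inequality in the form of Massart (2000). Let $V$ be the supremum of $|(P_N-P)u|$ over a countable class with $|u|\le U$ and $\operatorname{Var}u\le\sigma^2$. Then, with probability at least $1-2e^{-x}$,

$$
|V-EV|\le\tfrac12EV+C\big(\sigma\sqrt{x/N}+Ux/N\big).
$$

Take the class $\{K_B*u\}$, where $u$ ranges over a countable dense subset of the unit ball of $L^2$. Then $V=\|e_B\|$, $\sigma\le C$ and $U\le\|K_B\|\le C\sqrt N$. Integrating the tail gives $(EV^2)^{1/2}\le CEV+CN^{-1/2}$. Also $EV^2=\|K_B\|^2/N-O(1/N)$ and $\|K_B\|^2/N\asymp v_B$. Consequently, outside an event of probability $O(N^{-k})$,

$$
cv_B^{1/2}-C\eta\le\|e_B\|\le Cv_B^{1/2}+C\eta.\tag{7}
$$

The admissible values of $(\log h_j)_{j\in B}$ form a convex subset of $[-\log N,0]^B$. On this set, all the quantities in (6)–(7) are Lipschitz with deterministic constant $C\sqrt N$. There are only polynomially many blocks, kernels and points in an $N^{-2}$-net. A union bound therefore makes (6)–(7) uniform.

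Now (4) follows from (6). By Lemma 1, $\eta/r_B\to0$ uniformly and $a_B\ge c$. Moreover, (6)–(7) and Lemma 1(iii) give

$$
\|\widehat f_B^\perp\|^2=\|\beta_B^\perp\|^2+2\langle\beta_B^\perp,e_B\rangle+\|e_B\|^2-\frac{\langle e_B,f_B\rangle^2}{\|f_B\|^2}\ge cr_B^2 .
$$

Since $\|\widehat f_B-f_B\|\le Cr_B\le C$, this proves (3).

If $q_S=f$, the cosine of the angle between $\widehat q_\theta$ and $f$ is $\prod_B\cos\phi_B$. Hence $L^2\ge1-\prod_B\cos^2\phi_B\ge1-e^{-cr^2}$.

If $q_S\ne f$, put $G=\prod_{j\notin D}f_j$. Integrating against $G/\|G\|^2$ over the coordinates outside $D$ is a linear map of norm $1/\|G\|$. It sends $f$ to $f_D$, and it sends $\widehat q_\theta$ to a product over the sets $B\cap D$. Such products form a closed subset of $L^2$: in a convergent sequence, equalize the norms of the factors and take weakly convergent subsequences. This subset does not contain $f_D$, because a density that is a product is the product of its marginals. As $D$ has only finitely many partitions, $L\ge c$. □

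Let $\xi(\mathbf x)=\xi(\mathbf x;\mathbf X_2,\dots,\mathbf X_N)$ be symmetric in its $N-1$ observations. Write $\xi^{-i}$ for its value on the sample without $\mathbf X_i$, and let $E_l$ integrate out $\mathbf X_l$. Define

$$
Z(\xi)=\frac1N\sum_{i=1}^N\big\{\xi^{-i}(\mathbf X_i)-\langle\xi^{-i},f\rangle\big\},
$$

$$
[\xi](\mathbf x)^2=E\xi(\mathbf x)^2+NE\{\xi(\mathbf x)-E_2\xi(\mathbf x)\}^2,\qquad |u|_p=\Big(\int|u|^pf\Big)^{1/p}.
$$

Inside $Z(\cdot)$ and $[\cdot]$, estimators are computed from $N-1$ observations. For each $\mathbf x$, the map $\xi\mapsto[\xi](\mathbf x)$ is a seminorm.

The first bound below is the stability argument for leave-one-out sums (Rogers and Wagner, 1978; Bayle et al., 2020). The second is an analogue of the inequality of von Bahr and Esseen (1965).

**Lemma 3.** *For $1\le p\le2$,*

$$
EZ(\xi)^2\le N^{-1}|[\xi]|_2^2,\qquad E|Z(\xi)|\le3N^{1/p-1}|[\xi]|_p .
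$$

*If $\xi$ is a sum of terms each involving at most $k$ observations, then $[\xi]^2\le(1+2k)E\xi^2$. If $\xi$ and $\zeta$ use independent groups of columns of the data, then $[\xi\zeta]\le[\xi][\zeta]$.*

*Proof.* Let $V_i$ be the $i$th summand of $Z(\xi)$, so that $E_iV_i=0$. Then

$$
EV_1V_2=E(V_1-E_2V_1)(V_2-E_1V_2)\le E(V_1-E_2V_1)^2\le\int E(\xi-E_2\xi)^2f .
$$

Together with $EV_1^2\le\int(E\xi^2)f$, this gives the first bound.

For the second, split $\xi$ according to whether $[\xi](\mathbf x)\le\ell$. Use the first bound on one part and the triangle inequality on the other to obtain

$$
E|Z(\xi)|\le\big(\ell^{2-p}|[\xi]|_p^p/N\big)^{1/2}+2\ell^{1-p}|[\xi]|_p^p .
$$

Now take $\ell=N^{1/p}|[\xi]|_p$.

For the third assertion, the Hoeffding decomposition gives $\sum_{l=2}^NE(\xi-E_l\xi)^2\le k\operatorname{Var}\xi$, and the terms on the left are equal.

Finally, put $x=E\xi^2$ and $x'=E(\xi-E_2\xi)^2$, and define $y,y'$ likewise for $\zeta$. By independence,

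$$
[\xi\zeta]^2=xy+N\{xy-(x-x')(y-y')\}\le(x+Nx')(y+Ny').\qquad\square
$$

Order the blocks with $S$ last. Then

$$
\widehat q_\theta-q_S=\sum_B\xi_B,\qquad \xi_B=(\widehat f_B-f_B)\prod_{B'<B}f_{B'}\prod_{B'>B}\widehat f_{B'}.\tag{8}
$$

**Lemma 4.** *Under the conditions of Theorem 1, fix $\boldsymbol\tau$ and a block $B$, and put $\epsilon_N=CN^{-\alpha/2}\log N$. With suprema over the bandwidths allowed in $\Theta^*$,*

$$
E\sup_{\mathbf h}\frac{|Z(\xi_B)|}{r_B}\le(\log N)^C\delta_N\|f\|^2,\tag{9}
$$

$$
E\sup_{\mathbf h}\widehat q_\theta^{\,-1}(\mathbf x)\le(\log N)^C\prod_{j\notin D\cup S}\{f_j(x_j)+\epsilon_N\}\quad\text{for each }\mathbf x.\tag{10}
$$

*Under A1–2, for any $d$ and with the supremum over the bandwidths allowed in $\Theta$,*

$$
E\sup_{\mathbf h}\{Z(\widehat f_B-f_B)/r_B\}^2\le(\log N)^C/N.\tag{11}
$$

*Proof.* The set $T=D\cup S\cup B$ is a union of blocks and has bounded size. Write $\xi_B=u\prod_{j\notin T}u_j$, where $u$ involves only the coordinates in $T$ and each $u_j$ is $f_j$ or $\widehat f_j$. These factors use independent groups of columns.

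*The factor $u$.* Cover the admissible values of $(\log h_j)_{j\in T}$ by at most $(\log N)^C$ unit cubes in $(-\infty,0]^T$, each containing an admissible point. Fix one cube, with upper corner $\log\mathbf H$. On it, every $v_{B'}$ with $B'\subseteq T$ is bounded, and $r_B$ is comparable to a number $r_0$. The fundamental theorem of calculus gives

$$
u_{\mathbf h}=\sum_{A\subseteq T}(-1)^{|A|}\int_{\prod_{j\in A}[h_j,H_j]}(\partial_Au)_{(\mathbf t_A,\mathbf H_{T\setminus A})}\prod_{j\in A}\frac{dt_j}{t_j}.\tag{12}
$$

Thus $u_{\mathbf h}=\int\chi_{\mathbf h}(\omega)u_\omega\,d\nu(\omega)$, where $|\chi_{\mathbf h}|\le1$. The measure $\nu$ has mass $2^{|T|}$ and does not depend on $\mathbf h$, and each $u_\omega$ is a derivative $\partial_Au$ at a point of the cube.

For $A\subseteq B'\subseteq T$, the mean of $\partial_A\widehat f_{B'}(\mathbf x)$ is bounded. For fixed $k\ge2$, Rosenthal's inequality bounds the $k$th absolute moment of its centred part by $C(v_{B'}^{k/2}+v_{B'}^{k-1})\le Cv_{B'}^{k/2}$, uniformly in $\mathbf x$. Hölder's inequality and Lemma 3 therefore give

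$$
[\partial_Au](\mathbf x)\le C\big\{|\partial_{A\cap B}\beta_B(\mathbf x_B)|+v_B^{1/2}\big\}.
$$

This step does not require independence among the blocks in $T$. By Lemma 1(ii) and the boundedness of $f_B$, we obtain $|[u_\omega]|_2\le Cr_0$.

*The factors $u_j$.* These occur only in case (b). If $u_j=\widehat f_j$, write

$$
\widehat f_{j,h}=\widehat f_{j,N^{-\alpha}}-\int_h^{N^{-\alpha}}(\partial_j\widehat f_j)_t\,\frac{dt}t .
$$

For $N^{-1+\alpha}\le t\le N^{-\alpha}$, the Lipschitz property of $f_j$ and the variance bound $C/(Nt)$ imply

$$
[\widehat f_{j,N^{-\alpha}}]\le f_j+CN^{-\alpha/2},\qquad [(\partial_j\widehat f_j)_t]\le CN^{-\alpha/2}.
$$

Hence $u_j$ has a representation of the same form as $u$, with a measure $\nu_j$ satisfying

$$
\int[u_{j,\omega}]\,d\nu_j\le f_j+\epsilon_N,\qquad \int|[u_{j,\omega}]|_p\,d\nu_j\le|f_j|_p+\epsilon_N .
$$

If $u_j=f_j$, take a point mass for $\nu_j$.

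*Combination.* By linearity of $Z$, the supremum of $|Z(\xi_B)|$ over the cube and over all the other bandwidths is at most

$$
\int\Big|Z\Big(u_\omega\prod_{j\notin T}u_{j,\omega_j}\Big)\Big|\,d\nu\prod_{j\notin T}d\nu_j .
$$

By Lemma 3 and the product form of $f$, its expectation is at most

$$
Cr_0N^{1/p-1}\prod_{j\notin T}(|f_j|_p+\epsilon_N)\le Cr_0N^{1/p-1}|f|_p .
$$

Here we used $|f_j|_p\ge\|f_j\|^2\ge c$, $|f_T|_p\ge c$ and $d\epsilon_N\to0$. Summing over the cubes and minimizing over $p$ proves (9).

For (10), apply the same representation to $\widehat q_\theta^{\,-1}(\mathbf x)$ with $T=D\cup S$. Now $E|u_\omega(\mathbf x)|\le C$, and the factors are independent. For (11), apply (12) to $u=\widehat f_B-f_B$ with $T=B$, and use Minkowski's inequality and the first bound of Lemma 3. □

We now prove the theorem. Put $J(\theta)=N^{-1}\sum_i\langle\widehat q_\theta^{\,-i}-\widehat q_\theta,f\rangle$. Expanding the square gives

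$$
\mathrm{CV}^\circ(\theta):=\frac{\mathrm{CV}(\theta)+\|f\|^2+2Z(f)}{\|f\|^2}
=L(\theta)^2-\frac{2Z(\widehat q_\theta-f)+2J(\theta)}{\|f\|^2}.\tag{13}
$$

The criteria $\mathrm{CV}^\circ$ and CV have the same minimizers.

With $T=D\cup S$,

$$
\frac{\langle\widehat q_\theta,f\rangle}{\|f\|^2}=\frac{\langle\prod_{B\subseteq T}\widehat f_B,f_T\rangle}{\|f_T\|^2}\prod_{j\notin T}a_j .
$$

The first factor is bounded, and $0\le a_j\le1+C\eta$ by (4). Deleting one observation changes each KDE by at most $2/N$ in $L^1$, and hence changes each factor by at most $C/N$. Since $d\eta\to0$, it follows that w.h.p.

$$
\sup_\theta|J(\theta)|\le C(d/N)\|f\|^2.\tag{14}
$$

The function $q_S-f$ is a bounded function of $\mathbf x_D$ times $\prod_{j\notin D}f_j$. Lemma 3 therefore gives $E|Z(q_S-f)|\le C\delta_N\|f\|^2$. There are at most $d^b$ vectors $\boldsymbol\tau$, each with at most $d$ blocks. By (8), (9) and Markov's inequality, w.h.p. and uniformly on $\Theta^*$,

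$$
|Z(\widehat q_\theta-f)|\le(\log N)^C\delta_N\|f\|^2\Big\{I(q_S\ne f)+\max_Br_B\Big\}.
$$

By Lemma 2, the term in braces is at most $CL(\theta)$, and $L(\theta)\ge cN^{-2/5}$. Also $\delta_N\ge N^{-1/2}$. Thus (13)–(14) yield, w.h.p.,

$$
|\mathrm{CV}^\circ(\theta)-L(\theta)^2|\le(\log N)^C\delta_NL(\theta)\quad\text{for all }\theta\in\Theta^*.\tag{15}
$$

If $\mathrm{CV}(\theta')\le\mathrm{CV}(\theta)$, then

$$
L(\theta')^2-L(\theta)^2\le(\log N)^C\delta_N\{L(\theta')+L(\theta)\}.
$$

Dividing by $L(\theta')+L(\theta)$ proves the oracle inequality. In case (a), $\delta_N\le CN^{-1/2}$ and $\inf_\Theta L\ge cN^{-2/5}$, which gives the ratio bound. □

### Proof of Theorem 2

By A3, $q_S=f$ exactly when $S\supseteq D$. Suppose first that $d\le N$. The variables $w_j$, $j\notin D$, are independent and centred, with variances at most $C/N$. Hence $|\sum_{j\notin D}w_j|\le\eta\sqrt d$ w.h.p. We work on this event and that of Lemma 2.

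For $S\supseteq D$, (4) and the Cauchy–Schwarz inequality give

$$
\sum_{j\notin S}(a_j-1)=-\sum_{j\notin S}m_j+O\{\eta\sqrt d\,(1+r)\},\qquad a_S-1=-m_S+O(\eta).\tag{16}
$$

There are at least $d/b$ blocks, so $r^2\ge cdN^{-4/5}$, and therefore $\eta\sqrt d=o(r)$ uniformly. With $A=\prod_Ba_B$, orthogonal decomposition along $f$ gives

$$
L^2=(1-A)^2+A^2\Big\{\prod_B(1+\tan^2\phi_B)-1\Big\}.\tag{17}
$$

*Lower bound.* We may assume that $L$ is below a sufficiently small constant. Then (5) gives $S\supseteq D$ and $r\le CL$. In particular, $L\ge cr_S\ge cN^{-2/(s+4)}$. By (17), $A\ge1-L$. Hence (16) and Lemma 1 imply

$$
-2L\le\log A\le\sum_B(a_B-1)\le-c\sum_{j\notin S}h_j^2+o(L).
$$

Also $\sum_{j\notin S}h_j^{-1}\le Nr^2\le CNL^2$. By Hölder's inequality,

$$
(d-|S|)^3\le\Big(\sum_{j\notin S}h_j^2\Big)\Big(\sum_{j\notin S}h_j^{-1}\Big)^2\le CN^2L^5 .
$$

This gives $L\ge cd^{3/5}N^{-2/5}$ for $d>2b$. For $d\le2b$, that bound already follows from $L\ge cN^{-2/5}$.

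If $d>N$, apply (3) only to the singleton blocks among the first $N$ coordinates. When $q_S=f$, these give $L^2\ge1-\exp\{-c(N-b)N^{-4/5}\}$. The bound $L\ge c$ for $q_S\ne f$ holds for every $d$.

*Upper bound.* Let $\theta^\circ$ have active set $D$, bandwidths $N^{-1/(s+4)}$ on $D$, and bandwidths $(dN)^{-1/5}$ elsewhere. Lemma 1 gives $r\le C\rho_N$ and $\sum_Bm_B\le C\rho_N$, where $\rho_N\to0$. By (3) and (16),

$$
\log A=\sum_B(a_B-1)+O(r^2)=O(\rho_N).
$$

Then (3) and (17) give $L(\theta^\circ)\le C\rho_N$. □

### Proof of Theorem 3

Write $\gamma=\gamma(\lambda)$ and $n=d-s$. By the product form of $f$, we have $\delta_N=N^{-\gamma+o(1)}$. The marginal blocks of $\theta(t)$ satisfy $r_j\le CN^{-2/5}(\log N)^2$. Hence (3) and (8) give, w.h.p.,

$$
L(\theta(t))\le C\big\{t^2+(Nt^s)^{-1/2}+dN^{-2/5}(\log N)^2\big\}.\tag{18}
$$

Taking $t=N^{-1/(s+4)}$ and using Theorem 2 shows that $\inf_{\mathcal A}L\asymp N^{-2/(s+4)}$.

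Theorem 1 now gives the ratio limit in (i) and the upper bound in (ii). By Lemmas 1–2, every candidate with $S\ne D$ has $L\ge cN^{-2/(s+5)}$. This completes the proof of (i).

For the lower bound in (ii), let $Y_i=\prod_{j\notin D}\{g(X_{ij})/\|g\|^2\}$. Then $EY_i^p=e^{n\psi(p)}$, and in particular $EY_i=1$.

**Lemma 5.** *Let $0<\lambda\le1/\kappa$. Let $\Phi_i$ be i.i.d. variables, independent of the $Y_i$, with $E\Phi_1\le-c_1<0$ and $E\Phi_1^2\le C_1$. Their law may depend on $N$. Put $W=N^{-1}\sum_iY_i\Phi_i-E\Phi_1$. There is $\pi_0=\pi_0(c_1,C_1)>0$ such that, for every $\varepsilon>0$,*

$$
\liminf_{N\to\infty}P(W\ge N^{-\gamma-\varepsilon})\ge\pi_0 .
$$

*Proof.* The function $\Gamma(x)=NE\min(Y_1/x,1)^2$ is continuous and nonincreasing, with limits $N$ and $0$. Choose $H$ with $\Gamma(H)=1$. We first show that

$$
H\ge N^{1-\gamma-o(1)}.\tag{19}
$$

Put $\mathcal I(p)=p\psi'(p)-\psi(p)$, which is strictly increasing for $p>0$, with $\mathcal I(1)=\kappa$. The number $1-\gamma$ is the minimum over $[1,2]$ of $(1+\lambda\psi(p))/p$, whose derivative is $(\lambda\mathcal I(p)-1)/p^2$. Under the law tilted by $Y_1^q$, $q>0$, the law of large numbers gives $\log Y_1/\log N\to\lambda\psi'(q)$ in probability.

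Suppose that $\lambda\mathcal I(2)\ge1$. The minimizer $p$ then satisfies $\lambda\mathcal I(p)=1$ and $1-\gamma=\lambda\psi'(p)$. For $0<q<p$, changing measure yields

$$
NP\{Y_1\ge N^{\lambda\psi'(q)-\varepsilon}\}\ge N^{1-\lambda\mathcal I(q)-q\varepsilon+o(1)}.
$$

The right side diverges for small $\varepsilon$, so $H\ge N^{\lambda\psi'(q)-\varepsilon}$. Letting $\varepsilon\downarrow0$ and $q\uparrow p$ proves (19).

If $\lambda\mathcal I(2)<1$, then $1-\gamma=(1+\lambda\psi(2))/2>\lambda\psi'(2)$. For $x=N^{1-\gamma-\varepsilon}$ with small $\varepsilon$, tilting by $Y_1^2$ gives $EY_1^2I(Y_1\le x)\ge EY_1^2/2$. Thus $\Gamma(x)\ge N^{2\varepsilon+o(1)}$, and (19) follows again.

Since $\lambda>0$, we have $\gamma<1/2$, so $H^2/N\to\infty$. The event $\{\max_iY_i\le H\}$ has probability at least $(1-1/N)^N\ge1/4$. Let $E'$ denote expectation conditional on this event, under which the pairs $(Y_i,\Phi_i)$ remain i.i.d. Put $m=E'Y_1\le1$. Then $NW=U+\Delta$, where

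$$
U=\sum_i(Y_i\Phi_i-mE\Phi_1),\qquad \Delta=N(1-m)|E\Phi_1|\ge0,
$$

and $E'U=0$, $E'U^2\le CH^2$. Because $\Gamma(H)=1$, at least one of the following two cases occurs.

- $NP(Y_1>H)\ge1/2$. Then $1-m\ge(H-1)P(Y_1>H)$, so $\Delta\ge cH$.
- $NEY_1^2I(Y_1\le H)\ge H^2/2$. Then $U_0=\sum_i(Y_i-m)$ satisfies $H^2/4\le E'U_0^2\le2H^2$. Since $|Y_i-m|\le H$, also $E'U_0^4\le CH^4$. Hölder's inequality gives $E'|U_0|\ge cH$. By Jensen's inequality given the $Y_i$, we obtain $E'|U|\ge|E\Phi_1|E'|U_0|\ge cH$.

In both cases,

$$
E'(U+\Delta)_+\ge\max(\Delta,\tfrac12E'|U|)\ge c(H+\Delta),\qquad E'(U+\Delta)^2\le C(H+\Delta)^2 .
$$

By the Paley–Zygmund inequality, $NW\ge cH$ with conditional probability at least $c$. Together with (19), this proves the lemma. □

In case (ii), choose $\varepsilon>0$ with $\gamma+5\varepsilon<2/(s+4)$, and set $t^2=N^{-\gamma-2\varepsilon}$. At $\theta(t)$, both $v_D^{1/2}$ and $d\max_{j\notin D}r_j$ are at most $N^{-\gamma-5\varepsilon}$. By (18), $L(\theta(t))^2\le CN^{-2\gamma-4\varepsilon}$.

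With $G=\prod_{j\notin D}g(x_j)$, decomposition (8) reads

$$
\widehat q_{\theta(t)}-f=\beta_DG+e_DG+\sum_{j\notin D}\xi_j .
$$

By Lemma 3 and (9), the last two terms contribute at most $N^{-2\gamma-5\varepsilon+o(1)}\|f\|^2$ to $|Z|$ w.h.p. The first satisfies

$$
Z(\beta_DG)/\|f\|^2=t^2W/\|f_D\|^2,
$$

where $W$ is formed from $\Phi_i=\beta_D(\mathbf X_{i,D})/t^2$. By Lemma 1, these variables satisfy the conditions of Lemma 5 with constants that do not depend on $\varepsilon$.

Thus (13)–(14) show that, with probability at least $\pi_0-o(1)$,

$$
\mathrm{CV}^\circ(\widehat\theta)\le\mathrm{CV}^\circ(\theta(t))\le-cN^{-2\gamma-3\varepsilon}.
$$

On the other hand, (15) gives $\mathrm{CV}^\circ(\widehat\theta)\ge-N^{-\gamma+o(1)}L(\widehat\theta)$ w.h.p. Hence $L(\widehat\theta)\ge N^{-\gamma-4\varepsilon}$ with probability at least $\pi_0-o(1)$. Since $\varepsilon$ can be arbitrarily small, (ii) follows.

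For (iii), the inequality $\lambda\psi'(1)>1$ allows us to choose $0<p<1$ with $1-p+\lambda\psi(p)<0$. Then choose $\epsilon>0$ so small that

$$
1-p+\lambda\log Q<0,\qquad Q=\int\big\{(g+\epsilon)/\|g\|^2\big\}^pg .
$$

Summing (10) over $\boldsymbol\tau$ gives

$$
E\sup_{\Theta_\alpha}\widehat q_\theta^{\,-1}(\mathbf x)\le N^{o(1)}\prod_{j\notin D}\{g(x_j)+\epsilon\}.
$$

By subadditivity of $x\mapsto x^p$ and Jensen's inequality given $\mathbf X_1$,

$$
E\Big\{\sup_{\Theta_\alpha}\frac1{N\|f\|^2}\sum_i\widehat q_\theta^{\,-i}(\mathbf X_i)\Big\}^p\le N^{1-p+o(1)}Q^n\to0 .
$$

Thus $\mathrm{CV}(\theta)=\|\widehat q_\theta\|^2+o_p(\|f\|^2)$ uniformly on $\Theta_\alpha$. At $\theta(1)$, (3) and (7) give

$$
\frac{\|\widehat q_{\theta(1)}\|}{\|f\|}\to\varrho:=\frac{\|K_D*f_D\|}{\|f_D\|}
$$

in probability, and $\varrho<1$ by Plancherel's identity. Therefore $\|\widehat q_{\widehat\theta}\|\le(\varrho+o_p(1))\|f\|$, and so $L(\widehat\theta)\ge1-\varrho-o_p(1)$. □

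### Proof of Theorem 4

*Screening.* By Kiefer (1961), in dimension at most $b$,

$$
P\{\sup|\widehat F_U-F_U|>x\}\le Ce^{-Nx^2}.
$$

A union bound shows that, w.h.p., all the statistics in Step 1 are within $N^{-1/4}$ of their population values. These values vanish for $j\notin D$. For $j\in D$ and $U=D\setminus\{j\}$, the value is a positive constant by A3. Hence $\widehat D=D$ w.h.p. From now on we also work on the events used in the proof of Theorem 2.

*Candidates with $S=D$.* The average of the $\widehat f_B^{\,-i}$ equals $\widehat f_B$. Therefore

$$
\widehat a_B:=\frac{\sum_i\widehat f_B^{\,-i}(\mathbf X_{i,B})}{N\|f_B\|^2}=a_B+w_B+z_B,\qquad z_B=\frac{Z(\widehat f_B-f_B)}{\|f_B\|^2}.
$$

Let $\zeta_B=|w_B|+\sup_\theta|z_B|/r_B$. By (11) and Markov's inequality, w.h.p.

$$
\sum_B\zeta_B^2\le\eta_d^2,\qquad \eta_d:=(\log N)^C\sqrt{d/N},
$$

where $C$ is chosen so that $\eta_d\ge\eta\sqrt d$. Note that $\eta_d=o(\rho_N)$.

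By (3), $|a_B^{-1}-1|\le Cr_B$, so $\widehat a_B/a_B=1+w_B+O(\zeta_Br_B)$. Put $\widehat A=\prod_B\widehat a_B$ and $1+W_0=\prod_B(1+w_B)$. The variable $W_0$ does not depend on $\theta$. It is $O(\eta_d)$, since $\sum_Bw_B=O(\eta\sqrt d)$ and $\sum_Bw_B^2\le\eta_d^2$. By the Cauchy–Schwarz inequality, uniformly in $\theta$,

$$
\widehat A/A=(1+W_0)\exp\{O(\eta_dr)\}.\tag{20}
$$

With $Q_\theta=\|\widehat q_\theta\|^2/\|f\|^2$, we have

$$
\mathrm{FCV}(\theta)/\|f\|^2=Q_\theta-2\widehat A=L^2-1-2(\widehat A-A).
$$

If $r\le1$, then $A\le2$ by (16), $r\le CL$ by (5), and $|A-1|\le L$ by (17). Thus (20) gives

$$
\mathrm{FCV}(\theta)/\|f\|^2=L(\theta)^2-1-2W_0+O(\eta_dL(\theta)).\tag{21}
$$

At the candidate $\theta^\circ$ from the proof of Theorem 2, this tends to $-1$.

If $r>1$, use $A^2/Q_\theta=\prod_B\cos^2\phi_B\le e^{-cr^2}$ to obtain

$$
Q_\theta-2\widehat A\ge-\frac{\widehat A^2}{Q_\theta}\ge-(1+W_0)^2e^{C\eta_dr-cr^2}\ge-e^{-c/2}.
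$$

Such a candidate cannot minimize FCV, and by (5) its error exceeds $L(\theta^\circ)$. Arguing from (21) as we did from (15), we conclude that

$$
L(\widetilde\theta)\le\inf_{S=D}L+C\eta_d=(1+o(1))\inf_{S=D}L,\tag{22}
$$

where the last step uses the lower bound of Theorem 2.

*Other active sets.* It remains to consider $\theta$ with $S\ne D$ and $L(\theta)\le L(\theta^\circ)\to0$. By (5), $S\supsetneq D$ and $r\le CL(\theta)$. Hence

$$
L(\theta)\ge cN^{-2/(s+5)},\qquad \eta\sqrt d=o(L(\theta)),\qquad a_S=1+o(1).
$$

Put $G=\prod_{j\notin S}f_j$ and $\widehat G=\prod_{j\notin S}\widehat f_j$. Write $\widehat G=A'G+G_\perp$, with $G_\perp$ orthogonal to $G$. Projecting onto the functions of the form $f_S(\mathbf x_S)u(\mathbf x_{\bar S})$, where $\bar S$ is the complement of $S$, gives

$$
L(\theta)^2\ge(1-a_SA')^2+a_S^2\|G_\perp\|^2/\|G\|^2 .
$$

By (16), $a_S\le1+C\eta$ and $0\le A'\le1+C\eta\sqrt d$. Treating $A'\ge1$ and $A'<1$ separately, we find

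$$
|1-A'|\le|1-a_SA'|+C\eta\sqrt d .
$$

It follows that $\|\widehat G-G\|/\|G\|\le(1+o(1))L(\theta)$.

Now let $\theta'$ have active set $D$, bandwidths $N^{-1/(s+4)}$ on $D$, bandwidths $N^{-1/5}$ on $S\setminus D$, and the same bandwidths as $\theta$ outside $S$. By (3), its factors on $S$ estimate $f_S$ with relative error $O(N^{-2/(s+4)})=o(L(\theta))$. Its remaining factor is $\widehat G$. The triangle inequality gives $L(\theta')\le(1+o(1))L(\theta)$, uniformly over the candidates under consideration.

Thus $\inf_{S=D}L\le(1+o(1))\inf_\Theta L$ w.h.p. Together with (22), this proves the theorem. □
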